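\documentclass[fleqn,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{On rate optimality for instrumental regression\\ with a convex structure function}
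\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study nonparametric indirect regression (NPIR, known operator) and
nonparametric instrumental variables regression (NPIV, unknown operator) for a
bounded, Lipschitz and convex structure function on $[0,1]^d$. We assume
marginal densities bounded above and below, bounded conditional second moments,
and a two-sided Sobolev link condition of degree $a>0$. In the NPIR model the
minimax mean integrated squared error is of exact order $n^{-\gamma}$, where
\[
\gamma=\min\Big\{\frac{4}{2a+d+4},\ \frac{6}{4a+d+5}\Big\}.
\]
The second exponent is caused by creases of the function. We also find the exact
NPIR rates in $L^p$ for $2\le p<\infty$. For the NPIV model we assume in addition
that the operator gains $a$ derivatives. Then the rate $n^{-\gamma}$ is attained
for $d\le4$, and its exponent for $d=5$. For $d\ge6$, $a>(d+1)/2$ and
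sufficiently large constants in the assumptions, the NPIV model is harder than
the NPIR model by a power of $n$, although under the same assumptions the two
models have equal rates over bounded Sobolev balls.
\end{abstract}

\noindent KEY WORDS: Nonparametric instrumental regression; Shape restrictions;
Convexity; Link condition; Minimax rate; Many weak instruments.

\section{Introduction}

Economic theory seldom tells us how many derivatives a structural relation has,
but it often tells us that the relation is convex or concave. Cost and production
functions are the standard examples. They have several arguments, these arguments
are often endogenous, and kinks cannot be excluded. The minimax theory of
nonparametric instrumental variables (NPIV) regression, in contrast, is built on
smoothness classes. Hall and Horowitz (2005) obtained the first optimal rates.
Chen and Rei\ss\ (2007) derived the rate from an approximation condition on the
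function class and a link condition on the conditional expectation operator. They
also showed that, with a smooth first stage, it equals the rate in the
nonparametric indirect regression (NPIR) model, where the operator is known.
Later work covers sup-norm loss (Chen and Christensen (2018)), adaptation (Chen,
Christensen and Kankanala (2025)), kernel methods (Meunier et al.\ (2024)) and
Besov classes (Kim et al.\ (2025)). Concerning shape, Chetverikov and Wilhelm
(2017) show that monotonicity helps near constant functions, and Scaillet (2016)
shows that convexity does not make the problem well-posed.

We know of no minimax rate for a convex function of several variables in either
model. The approximation condition holds for Lipschitz convex functions with
smoothness $3/2$. For ill-posedness of degree $a$ in dimension $d$ it therefore
suggests the rate $n^{-3/(2a+d+3)}$, which turns out never to be optimal. Nor is
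it known whether the agreement of the NPIV and NPIR rates extends from smoothness
classes to shape restrictions.

This paper treats both questions for bounded Lipschitz convex functions in the
mildly ill-posed case. Section 2 states the models and the link conditions.
Sections 3 and 4 show that under these conditions the minimax mean integrated
squared error in the NPIR model is of order $n^{-\gamma}$, with
\begin{equation}\label{gamma}
\gamma=\begin{cases}4/(2a+d+4),& a\le 1+d/2,\\ 6/(4a+d+5),& a\ge 1+d/2.\end{cases}
\end{equation}
No logarithmic factor appears, even at the elbow, and the estimator has no
smoothing parameter. Below the elbow convexity is worth two derivatives. Above it
the risk comes from a thin layer around a crease. In Section 5 the operator is
unknown and is assumed to gain $a$ derivatives. We attain the same rate for
$d\le4$ and the same exponent for $d=5$. Section 6 shows that five is a true
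threshold: for $d\ge6$, $a>(d+1)/2$ and large enough constants, every NPIV
estimator loses a power of $n$. We do not determine the exact NPIV exponent in
that range. Section 7 lists open problems, and the Appendix contains the proofs.

Several results outside econometrics are close to ours. For direct regression the
rate $n^{-4/(d+4)}$ follows from Bronshtein (1976) and Yang and Barron (1999); see
also Kur et al.\ (2024), and Neykov (2022) for general convex sets. These
arguments use that the loss equals the information distance, which fails in
inverse problems. For $d=1$ our class lies in a Besov ball $B^2_{1,\infty}$, and
in white noise models wavelet methods give \eqref{gamma}, with logarithmic losses
when $a\ge3/2$ (Donoho (1995), Johnstone and Paul (2013)). Hoffmann and Rei\ss\
(2008) treat Besov balls with a noisy operator. The scaling of our least favorable
perturbations is the one that Cand\`es and Donoho (2002) use for edges in
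tomography. We credit further tools where they are used.

\section{NPIV models and regularity conditions}

Let $\Omega=[0,1]^d$. In the NPIV model we observe $n$ independent copies of
$(X,Y,W)$, with $X,W\in\Omega$ and
\begin{equation}\label{npiv}
Y=h(X)+U,\qquad \E[U\,|\,W]=0 .
\end{equation}
Writing $(Kh)(w)=\E[h(X)\,|\,W=w]$, we have $\E[Y\,|\,W]=Kh(W)$. In the NPIR model
the law of $(X,W)$, and hence $K$, is known, and we observe $n$ copies of $(Y,W)$.

Fix $M\ge2$. Throughout, the densities of $X$ and of $W$ take values in $[1/M,M]$,
and $\E[Y^2\,|\,W]\le M$. We write $\norm{\cdot}$ for the Lebesgue $L^2(\Omega)$
norm, and $\norm{\cdot}_W$ and $\langle\cdot,\cdot\rangle_W$ for the norm and
inner product of $L^2_W$. Constants $c,C>0$ depend only on fixed parameters such
as $a,d,p,M$, and $\asymp$ denotes equality up to such constants.

\subsection{Shape and link conditions}

\begin{assumption}[shape condition]\label{shape}
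The function $h$ belongs to the class $\cH$ of convex functions
$\Omega\to[-1,1]$ with Lipschitz constant at most one.
\end{assumption}

Fix $a>0$ and let $\norm{\psi}_a$ be the norm of the Sobolev space $H^a(\R^d)$.
For $f\in L^2(\Omega)$ put
\begin{align*}
\norm{f}_{-a}&=\sup\Big\{\int_\Omega f\psi:\ \norm{\psi}_a\le1\Big\},\\
|f|_{-a}&=\sup\Big\{\int_\Omega f\psi:\ \norm{\psi}_a\le1,\
\psi\in C_c^\infty((0,1)^d)\Big\}.
\end{align*}

\begin{assumption}[link condition]\label{link}
$\norm{Kf}_W\le M\norm{f}_{-a}$ for all $f\in L^2(\Omega)$.
\end{assumption}

\begin{assumption}[reverse link condition]\label{revlink}
$|f|_{-a}\le M\norm{Kf}_W$ for all $f\in L^2(\Omega)$.
\end{assumption}

These are the link conditions of Chen and Rei\ss\ (2007) for the Sobolev scale and
a power link function. We use two different norms so that no boundary condition
is imposed. This matters because a nonconstant convex function is never periodic.

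\begin{example}\label{ex}
Let $W$ be uniform and $X=W+V$ modulo one, where $V$ is independent of $W$ and has
Fourier coefficients of modulus $\asymp(1+|l|)^{-a}$, $l\in\mathbb Z^d$. Then
$\norm{Kf}_W\asymp\norm{f}_{-a,per}$, the periodic Sobolev norm. Both link
conditions hold for large $M$, since
\begin{equation}\label{per}
c|f|_{-a}\le\norm{f}_{-a,per}\le C\norm{f}_{-a}.
\end{equation}
The first inequality follows by periodizing a test function, and the second by
multiplying a periodic test function by a cut-off.
\end{example}

\subsection{Risks and exponents}

For $2\le p<\infty$ let $\cR^{IR}_{n,p}(K)$ be the minimax value of
$\E\norm{\hat h_n-h}_{L^p}^p$ in the NPIR model. The supremum runs over $h\in\cH$
and all admissible conditional laws of $Y$. Define
\begin{equation}\label{gammap}
\gamma_p=\min\Big\{\frac{2p}{2a+d+4},\ \frac{2(p+1)}{4a+d+5},\
\frac{p+d}{2a+d+2}\Big\}.
\end{equation}
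The first term is the smallest for $p\le p_1:=(2a+d+4)/(2a+1)$, the third for
$p\ge p_2:=4a+d+4$, and the second in between. Hence $\gamma_2$ is the exponent
$\gamma$ of \eqref{gamma}.

\section{The lower bound}

\begin{theorem}\label{thm-lb}
Let Assumptions \ref{shape} and \ref{link} hold and $2\le p<\infty$. For all large
$n$,
\[
\cR^{IR}_{n,p}(K)\ge c\,n^{-\gamma_p}.
\]
The same bound holds in the NPIV model, even if the law of $(X,W)$ is known.
\end{theorem}

The three terms in \eqref{gammap} correspond to a smooth function, a crease and a
corner. A function with curvature of order one stays convex under perturbations
of height $t$ on cubes of side $\sqrt t$. A function that bends by a fixed angle
across a slab of width $t$ admits perturbations of the same height on plates of
size $t\times\sqrt t\times\dots\times\sqrt t$. The plates fill only a volume of
order $t$. But they oscillate at frequency $1/t$ instead of $1/\sqrt t$, so $K$
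damps them much more. In $L^2$ this outweighs the loss of volume when $a>1+d/2$.

\section{An upper bound for the NPIR model}\label{sec-npir}

An optimal estimator has to average over plates whose position, orientation and
thickness are unknown. Controlling the noise on all plates at once, as in the
multiscale methods of D\"umbgen (2003) or the polyhedral estimates of Juditsky and
Nemirovski (2020), would cost a logarithm. We instead let each candidate function
be tested only on its own plates. That convexity makes the right bandwidth
estimable was used for $d=1$ and direct data by Cai and Low (2015).

\subsection{A stability inequality for convex functions}

For $h\in\cH$, an interior point $x$ of $\Omega$ and $t>0$ define the symmetric
convex body
\[
S_t^h(x)=\{y:\ x\pm y\in\Omega,\ h(x+y)+h(x-y)-2h(x)\le t\}.
\]
It is the analogue for functions of the regions of Macbeath (1952). Let $\rho(x)$
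be the distance from $x$ to the boundary of $\Omega$, and let $\BB$ be the closed
unit ball.

Ellipsoids are centered at the origin. Call two ellipsoids close if
$\frac12E\subseteq E'\subseteq2E$, and fix a maximal family $\cE$ of ellipsoids no
two of which are close. By John's theorem, every symmetric convex body $S$
satisfies:
\begin{itemize}
\item[(E1)] there is $E\in\cE$ with $E\subseteq S\subseteq4\sqrt d\,E$;
\item[(E2)] for $R\ge1$, at most $C(d,R)$ members of $\cE$ satisfy
$R^{-1}S\subseteq E\subseteq S$.
\end{itemize}
For (E1) take a member close to half the John ellipsoid of $S$. For (E2) map that
ellipsoid to $\BB$, which preserves closeness, and use compactness. In particular
$\cE$ is countable.

Fix a smooth radial probability density $\chi$ supported in the interior of $\BB$.
For $E=L\BB$ let $\chi_E(y)=\chi(L^{-1}y)/|\det L|$. A \emph{field} is a family of
numbers $\zeta(x,E)$, indexed by $E\in\cE$ and $x$ with $x+E\subseteq\Omega$, and
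measurable in $x$. We identify a function $b$ with the field $(\chi_E*b)(x)$.
Given a constant $R$, put
\begin{align*}
\cE_t^h(x)&=\{E\in\cE:\ R^{-1}S_t^h(x)\subseteq E\subseteq\tfrac12S_t^h(x)\},\\
\tau_h(\zeta;x)&=\sup\{t\le\rho(x)\text{ dyadic}:\ |\zeta(x,E)|>t
\text{ for some }E\in\cE_t^h(x)\}.
\end{align*}
Here dyadic means an integer power of two, and $\sup\emptyset=0$. Thus $\tau_h$ is
the largest height at which $\zeta$ is visible on the plates of $h$. Fix an
integer $q>p/2$. For a vector $\zeta=(\zeta_1,\dots,\zeta_{2q-1})$ of fields let
\[
D_h(\zeta)=\big\lVert\med_{j}\tau_h(\zeta_j;\cdot)\big\rVert_{L^p}.
\]

\begin{proposition}\label{prop-stab}
There are $R$ and $C$, depending only on $d$, $p$ and $\chi$, with the following
property. If $g,h\in\cH$, $b\in L^p(\Omega)$ and $g-h=\zeta_j-\zeta_j'+b$ as fields
for $j=1,\dots,2q-1$, then
\[
\norm{g-h}_{L^p}\le C\big(D_h(\zeta)+D_g(\zeta')+\norm{b}_{L^p}\big).
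\]
\end{proposition}

We use this $R$ from now on.

\subsection{A minimum distance estimator}

Let $f=(f_1,\dots,f_{2q-1})$ be random fields, which we call pilots. Fix countable
dense subsets of $\cH$ and of $L^p(\Omega)$, and enumerate the pairs $(g,b)$ from
them. Let $(\hat h,\hat b)$ be the first pair that minimizes
\begin{equation}\label{md}
Q(g,b)=D_g(f-g-b)+\norm{b}_{L^p}
\end{equation}
up to $1/n$. The criterion involves neither $a$ nor the noise level.

\begin{proposition}\label{prop-md}
Let $h\in\cH$, $b\in L^p(\Omega)$ and $\eps>0$. Suppose that the pilots are
independent and that $\E[(f_j-h-b)(x,E)^2]\le\eps^2\norm{\chi_E}_a^2$ for all
$j,x,E$. Then
\[
\E\norm{\hat h-h}_{L^p}^p\le C\big(\eps^{2\gamma_p}+\norm{b}_{L^p}^p+n^{-p}\big).
\]
\end{proposition}

Unbiased pilots are available in the NPIR model. By Assumption \ref{revlink} and
the Riesz representation theorem, there is a unique $g_{x,E}$ in the closure of
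the range of $K$ with
\[
\langle Ku,g_{x,E}\rangle_W=(\chi_E*u)(x)\quad\text{for all }u\in L^2(\Omega),
\]
and $\norm{g_{x,E}}_W\le M\norm{\chi_E}_a$. It depends continuously on $x$, so it
has a version that is jointly measurable in $(x,w)$. Split the sample into $2q-1$
parts of equal size, discarding any remainder. Let $f_j(x,E)$ be the average of
$Yg_{x,E}(W)$ over part $j$, and let $\hat h_n$ be the resulting estimator.

\begin{theorem}\label{thm-npir}
Let Assumptions \ref{shape} and \ref{revlink} hold and $2\le p<\infty$. In the NPIR
model, for all large $n$ and uniformly over $h\in\cH$,
\[
\E\norm{\hat h_n-h}_{L^p}^p\le Cn^{-\gamma_p}.
\]
If Assumption \ref{link} also holds, then $\cR^{IR}_{n,p}(K)\asymp n^{-\gamma_p}$.
In particular:

(1) Smooth phase: if $a\le1+d/2$, then $\cR^{IR}_{n,2}(K)\asymp n^{-4/(2a+d+4)}$.

(2) Crease phase: if $a\ge1+d/2$, then $\cR^{IR}_{n,2}(K)\asymp n^{-6/(4a+d+5)}$.
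\end{theorem}

\section{An upper bound for the NPIV model}

From now on $p=2$ and $q=2$. To estimate $K$ we need a condition on its range.

\begin{assumption}[first stage]\label{first}
$\norm{Kf}_{H^a(\Omega)}\le M\norm{f}$ for all $f\in L^2(\Omega)$.
\end{assumption}

This holds in Example \ref{ex} for large $M$. Let $\cR^{IV}_n$ be the minimax value
of $\E\norm{\hat h_n-h}^2$ over all models \eqref{npiv} that satisfy Assumptions
\ref{shape}--\ref{revlink} and \ref{first}. We take $M$ so large that such models
exist.

Fix an integer $k\ge a$ and $\eta\in(0,1)$. Let $V_m$ be the space of functions
that are polynomials of degree at most $k$ on each of the $m^d$ cubes of the
regular partition of $\Omega$. Put $m'=m\lceil\log n\rceil$, and let $\Phi(w)$ be
the vector of an orthonormal basis of $V_{m'}$. With $I=\lceil2/\eta\rceil$, split
the sample into $3I+1$ parts of equal size.

For $v\in V_m$ let $\hat Av$ be the average of $\Phi(W)v(X)$ over the first part.
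Choose $m$ as the largest power of two with $1\le m^d\le n^{1-\eta}$ and
\begin{equation}\label{select}
|\hat Av|\ge(m^d/n^{1-\eta})^{1/2}\norm{v}\quad\text{for all }v\in V_m .
\end{equation}
A similar rule bounds the sieve dimension in Chen, Christensen and Kankanala
(2025). If no $m$ qualifies, put $\hat h_n=0$. Otherwise let
$G=(\hat A^*\hat A)^{-1}\hat A^*$ and start from $h^{(0)}=0$. Given $h^{(i)}$, take
three unused parts of the sample, with averages $\widehat\E_j$, and form the
pilots
\begin{equation}\label{pilot}
f_j=h^{(i)}+G\,\widehat\E_j\big[\Phi(W)(Y-h^{(i)}(X))\big],\qquad j=1,2,3 .
\end{equation}
Let $h^{(i+1)}$ be the minimum distance estimator \eqref{md} for these pilots.
Finally, put $\hat h_n=h^{(I)}$.

\begin{theorem}\label{thm-npiv}
For all large $n$, uniformly over NPIV models that satisfy Assumptions
\ref{shape}--\ref{revlink} and \ref{first},
\[
\E\norm{\hat h_n-h}^2\le C\big(n^{-\gamma}+n^{-3(1-\eta)/(2a+d)}\big).
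\]

(1) If $d\le4$, or if $2a+d<12$, then $\cR^{IV}_n\asymp n^{-\gamma}$. For $d\le4$
the choice $\eta=1/(4k+9)$ attains this rate for every $a\in(0,k]$.

(2) If $d=5$, then $\cR^{IV}_n=n^{-\gamma+o(1)}$.
\end{theorem}

With at most four regressors, then, an upper bound on the degree of ill-posedness
is all that the estimator needs to know about the operator.

\section{More on the relation between the two models}

The restriction on the dimension is not a defect of the estimator.

\begin{theorem}\label{thm-sep}
Let $d\ge6$ and $a>(d+1)/2$. There is $M_0=M_0(a,d)$ such that for $M\ge M_0$ and
all large $n$,
\[
\cR^{IV}_n\ge c\,n^{-12/(8a+3d+5)},\qquad\text{and}\qquad
\frac{12}{8a+3d+5}<\gamma .
\]
\end{theorem}

Theorems \ref{thm-npir}, \ref{thm-npiv} and \ref{thm-sep} give the following
dichotomy.

\begin{corollary}
Under Assumptions \ref{shape}--\ref{revlink} and \ref{first}, with $M$ large enough
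in terms of $a$ and $d$, the NPIV and NPIR models have the same minimax exponent
in $L^2$ for every $a>0$ if and only if $d\le5$.
\end{corollary}

The mechanism is that of many weak instruments (Bekker (1994), Chao and Swanson
(2005)). The coefficient of a plate of thickness $t$ has a first stage with
concentration parameter of order $nt^{2a}$. Its instrument is an unknown element
of a space of dimension of order $t^{-d}$. At the thickness $t=n^{-2/(4a+d+5)}$
required by the NPIR rate, the ratio of these two numbers is $t^{(d-5)/2}$. It
tends to zero exactly when $d>5$. Sobolev balls never require such a fine
resolution.

\begin{remark}\label{rem-sob}
Keep Assumptions \ref{link}, \ref{revlink} and \ref{first}, and replace $\cH$ by
$\{h:\norm{h}_{H^r(\Omega)}\le1,\ |h|\le1\}$. Then both models have the minimax
rate $n^{-2r/(2r+2a+d)}$ of Chen and Rei\ss\ (2007), for all $r,a>0$ and all $d$.
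\end{remark}

\begin{remark}
Adding a linear function to the families used in the lower bounds, and rescaling,
makes them monotone in each coordinate. All our rates therefore also hold for the
subclass of monotone functions in $\cH$. After a change of sign they hold for
bounded Lipschitz functions that are increasing and concave.
\end{remark}

\section{Perspectives}

For Lipschitz convex functions and a known mildly ill-posed operator we have found
the exact minimax rate in every dimension. With an unknown operator and a smooth
first stage, the same exponent holds for every degree of ill-posedness only up to
dimension five.

Several questions remain open. In the range of Theorem \ref{thm-sep} our bounds
place the NPIV exponent between $12/(8a+4d)$ and $12/(8a+3d+5)$, and we do not
know it whenever $d\ge6$ and $2a+d>12$. For $d=5$ and $a\ge7/2$ the factor
$n^{o(1)}$ is undetermined. We have not treated severely ill-posed operators, or
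convex functions without a Lipschitz bound. Finally, the criterion \eqref{md} is
not convex, and a practical estimator with the same rates would be valuable.

\appendix
\setcounter{section}{1}\setcounter{theorem}{0}\setcounter{equation}{0}
\bigskip
\begin{center}{\Large\textbf{Appendix: Proofs}}\end{center}

We write $|S|$ for volume and $\avg_S$ for the average over $S$. The second
difference $h(x+y)+h(x-y)-2h(x)$ of a convex function is convex in $y$ and
vanishes at $y=0$. Hence $S^h_{\lambda t}(x)\subseteq\lambda S_t^h(x)$ for
$\lambda\ge1$, which we use without comment. We also use that the two error
probabilities of any test between $P$ and $P'$ add up to at least
$\frac12\exp(-\KL(P,P'))$; see Tsybakov (2009, Lemma 2.6).

\begin{proof}[Proof of Theorem \ref{thm-lb}]
Fix an integer $k_0\ge\max(a,3)$. Let $\varphi\ne0$ be the $k_0$-th derivative of a
function in $C_c^\infty((-1,1))$, and let $\omega(z)=\prod_{i=1}^d\varphi(z_i)$.
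Take $j\in\{0,1,d\}$ and a small $t>0$. Put $s_i=t$ for $i\le j$ and $s_i=\sqrt t$
for $i>j$. Let $\Sigma=\mathrm{diag}(s_i)$ and $V=\det\Sigma=t^{(d+j)/2}$. Choose
$N\asymp t^{-(d-j)/2}$ disjoint boxes $x_\nu+\Sigma(-1,1)^d$ in $\Omega$, where the
first $j$ coordinates of each $x_\nu$ equal $1/2$. Let
$\omega_\nu(x)=\omega(\Sigma^{-1}(x-x_\nu))$.

Let $\varrho(s)=s^2/(2t)$ for $|s|\le t$ and $\varrho(s)=|s|-t/2$ otherwise. For
$\theta\in\{-1,1\}^N$ put
\begin{equation}\label{family}
h_*(x)=c_0\Big(\tfrac12|x|^2+\sum_{i\le j}\varrho(x_i-\tfrac12)\Big),\qquad
h_\theta=h_*+c_0c_1t\sum_\nu\theta_\nu\omega_\nu .
\end{equation}
On each box $\nabla^2h_*\succeq c_0t\Sigma^{-2}$, while
$\nabla^2\omega_\nu=\Sigma^{-1}(\nabla^2\omega)\Sigma^{-1}$. So $h_\theta$ is convex
if $c_1\sup\norm{\nabla^2\omega}_{op}\le1$. Since $t/s_i\le1$, a small $c_0$
independent of $t$ gives $h_\theta\in\cH$ and $|h_\theta|\le1/8$.

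The Fourier transform of $\varphi$ vanishes to order $k_0\ge a$ at zero. Therefore
\[
\norm{\omega_\nu}_{-a}^2\le C\int|\xi_1|^{-2a}|\hat\omega_\nu(\xi)|^2d\xi
\le Cs_1^{2a}V .
\]
Let $Y$ given $W$ be $N(Kh_\theta(W),1)$, so that $\E[Y^2\,|\,W]\le2$. If $\theta$
and $\theta'$ differ in one coordinate, the Kullback--Leibler divergence between
the samples is at most $Cnt^2s_1^{2a}V$. This is bounded if
\[
t=n^{-2/(2a+d+4)}\quad(j=0),\qquad t=n^{-2/(4a+d+j+4)}\quad(j\ge1).
\]
Given an estimator, let $\hat\theta_\nu$ be the sign that fits it best in $L^p$ on
box $\nu$. Each wrong sign contributes at least $ct^pV$ to the loss. Under the
uniform prior each sign is wrong with probability at least $c$. So the risk is at
least $cNt^pV\asymp t^{p+j}$, and the three values of $j$ give the three terms of
\eqref{gammap}.

In the NPIV model take $Y$ independent of $X$ given $W$. Then the $X_i$ carry no
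information on $\theta$. This is the reduction of Chen and Rei\ss\ (2007).
\end{proof}

Part (a) of the next lemma adapts the overlap property of Macbeath regions (Ewald,
Larman and Rogers (1970)). Maximal functions of this type were studied by
Caffarelli and Guti\'errez (1996). Define
\[
\cM_hb(x)=\sup_{t\text{ dyadic}}\ \avg_{x+\frac12S_t^h(x)}|b| .
\]

\begin{lemma}\label{lem-sec}
Let $g,h\in\cH$ and $\Delta=g-h$. With $C_1,C_2\ge1$ depending only on $d$ and $p$:

(a) $\norm{\cM_hb}_{L^p}\le C_1\norm{b}_{L^p}$ for all $b\in L^p(\Omega)$.

(b) If $t$ is dyadic, $\lambda\ge1$ and $\cM_h\Delta(x)\le\lambda t$, then
$S_t^h(x)\subseteq48\cdot2^d\lambda\,S_t^g(x)$.

(c) $\norm{\Delta}_{L^p}\le C_2\norm{\min(|\Delta|,\rho)}_{L^p}$.
\end{lemma}

\begin{proof}
(a) We drop the superscript $h$ and first show that
\begin{equation}\label{engulf}
z=x+v,\ v\in\tfrac12S_t(x)\quad\Longrightarrow\quad
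\tfrac14S_t(x)\subseteq S_t(z)\subseteq2S_t(x).
\end{equation}
Let $F$ be $h$ minus a supporting affine function at $x$. Then $F\ge0$, $F(x)=0$,
and $F\le t$ on $x+S_t(x)$. For $y\in\frac12S_t(x)$ both points $z\pm y$ lie in
$x+S_t(x)$. So $y\in S_{2t}(z)\subseteq2S_t(z)$, which is the first inclusion. For
$y\in S_t(z)$ write $x\pm y/2=\frac12(z\pm y)+\frac12(x-v)$. These points lie in
$\Omega$, and
\[
F(x+y/2)+F(x-y/2)\le t/2+F(x+v)+F(x-v)\le t .
\]
This is the second inclusion.

Suppose that $x+\frac12S_t(x)$ meets $x'+\frac12S_{t'}(x')$ and $t\le t'$. Applying
\eqref{engulf} at a common point gives $S_t(x)\subseteq8S_{t'}(x')$. So the first
set lies in $x'+\frac{17}2S_{t'}(x')$. Now cover a compact subset of
$\{\cM_hb>s\}$ by finitely many such sets, on each of which $|b|$ has average
above $s$. Select disjoint ones greedily, in order of decreasing $t$. Their
17-fold dilates cover the compact set, whence
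$|\{\cM_hb>s\}|\le17^d\norm{b}_{L^1}/s$. Marcinkiewicz interpolation with the
trivial $L^\infty$ bound proves (a).

(b) Let $S=\frac12S_t^h(x)$ and $F(y)=g(x+y)+g(x-y)-2h(x)$. Then $F$ is convex and
$\avg_S|F|\le t+2\lambda t\le3\lambda t$. For $y\in S/2$, Jensen's inequality gives
$F(y)\le\avg_{y+S/2}F\le2^d\,3\lambda t$. Averaging $F(0)\ge2F(y/2)-F(y)$ over
$y\in S$ gives $F(0)\ge-(2^{d+1}+1)3\lambda t$. The second difference of $g$ equals
$F(y)-F(0)$, so it is at most $12\cdot2^d\lambda t$ on $\frac14S_t^h(x)$. This
proves (b).

(c) The function $\Delta$ is 2-Lipschitz and $|\Delta|\le2$. For $0<s<1$, contract
$\Omega$ towards its center by the factor $1-s/(2\sqrt d)\ge1/2$. Points move by at
most $s/4$, and their images satisfy $\rho\ge s/(4\sqrt d)$. Hence
\[
|\{|\Delta|>2s\}|\le2^d\,|\{\min(|\Delta|,\rho)\ge s/(4\sqrt d)\}| .
\]
Multiply by $s^{p-1}$ and integrate.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-stab}]
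Put $\Delta=g-h$, $\lambda=24C_1C_2$ and $R=8\sqrt d\cdot48\cdot2^d\lambda$. For an
interior point $x$ let
\[
s(x)=\med_j\tau_h(\zeta_j;x)+\med_j\tau_g(\zeta_j';x)
+\lambda^{-1}\big(\cM_h\Delta(x)+\cM_g\Delta(x)\big),
\]
and let $t>s(x)$ be dyadic.

Suppose first that $t\le\rho(x)$. By Lemma \ref{lem-sec}(b), used in both
directions, each of $S_t^h(x)$ and $S_t^g(x)$ lies in $48\cdot2^d\lambda$ times the
other. Applying (E1) to $\frac12(S_t^h(x)\cap S_t^g(x))$ therefore yields some
$E\in\cE_t^h(x)\cap\cE_t^g(x)$. Two majorities intersect, so some index $j$ has both
$\tau_h(\zeta_j;x)<t$ and $\tau_g(\zeta_j';x)<t$. For this $j$ we have
$|\zeta_j(x,E)|\le t$ and $|\zeta_j'(x,E)|\le t$.

Since $\chi_E$ is an even density on $E$, both $\chi_E*g(x)-g(x)$ and
$\chi_E*h(x)-h(x)$ lie in $[0,t/2]$. Moreover
$|\chi_E*b(x)|\le CR^d\cM_hb(x)$. Thus
\[
\min(|\Delta(x)|,\rho(x))\le3t+C\cM_hb(x).
\]
This inequality is trivial if $t>\rho(x)$. Taking the infimum over $t$ replaces
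$3t$ by at most $6s(x)$. By Lemma \ref{lem-sec}(a) and (c),
\[
\norm{\Delta}_{L^p}\le6C_2\big(D_h(\zeta)+D_g(\zeta')\big)
+\frac{12C_1C_2}{\lambda}\norm{\Delta}_{L^p}+C\norm{b}_{L^p}.
\]
The middle term equals $\frac12\norm{\Delta}_{L^p}$ and can be absorbed.
\end{proof}

The next lemma produces the exponents. For a symmetric convex body $S$ with
inradius $\ell(S)$, put $v(S)=|S|^{-1}\ell(S)^{-2a}$. This functional decreases when
$S$ grows, and $v(\lambda S)=\lambda^{-d-2a}v(S)$. Extend $h\in\cH$ to the convex
1-Lipschitz function $\bar h(x)=\min_{z\in\Omega}(h(z)+|x-z|)$ on $\R^d$, and let
\begin{align*}
H(x)&=\bar h(x)+\tfrac12|x|^2+\dist(x,\Omega),\\
Z_t(x)&=\{y\in\R^d:\ H(x+y)+H(x-y)-2H(x)\le t\}.
\end{align*}
For $x\in\Omega$ and $t\le1$ we have
\begin{equation}\label{Z}
\tfrac t5\BB\subseteq Z_t(x)\subseteq\sqrt t\,\BB,\qquad\text{and}\qquad
\tfrac12Z_t(x)\subseteq S_t^h(x)\ \text{ if }t\le\rho(x).
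\end{equation}
Indeed, the second difference of $H$ lies between $|y|^2$ and $|y|^2+4|y|$. Also,
$y\in Z_t(x)$ implies $\dist(x\pm y,\Omega)\le t$, and for $t\le\rho(x)$ this gives
$x\pm y/2\in\Omega$.

Let $T=T(x)$ be the largest dyadic $t\le1$ with $t^2\le\eps^2v(Z_t(x))$. It exists
by \eqref{Z}. Write $Z=Z(x)=Z_{T(x)}(x)$. For $\eps$ below some $\eps_0(a,d)<1$,
\eqref{Z} gives $T\le1/2$. Since $Z_{2T}\subseteq2Z_T$, maximality of $T$ then yields
\begin{equation}\label{balance}
c\,\eps^2v(Z)\le T^2\le\eps^2v(Z).
\end{equation}

\begin{lemma}\label{lem-pack}
For $\eps\le\eps_0$, uniformly over $h\in\cH$,
\[
\int_\Omega\frac{T(x)^d}{|Z(x)|^2}\,dx\le C\qquad\text{and}\qquad
\int_\Omega T(x)^p\,dx\le C\eps^{2\gamma_p}.
\]
\end{lemma}

At a fixed height, Arya et al.\ (2022) use polarity in a similar way to count small
Macbeath regions of a convex body. Here the height varies with $x$, which is what
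removes the logarithm at the elbows.

\begin{proof}
\emph{Step 1: a small $Z$ forces many slopes.} Let
\[
P(x)=\{\xi:\ H(z)\ge H(x)+\langle\xi,z-x\rangle-T\text{ for all }z\in\R^d\}.
\]
This set is compact and convex. Taking $|z-x|=1$ shows that it lies in a fixed ball
$C\BB$. Let $\xi_0$ be a subgradient of $H$ at $x$, and put
$F_0(y)=H(x+y)-H(x)-\langle\xi_0,y\rangle\ge0$.

Let $y$ be a boundary point of $Z$. Then $F_0(y)+F_0(-y)=T$, and after a change of
sign $F_0(y)\ge T/2$. By convexity, $sT/2\le F_0(sy)+T$ for all real $s$. By the
Hahn--Banach theorem there is $e$ with $\langle e,y\rangle=T/2$ and
$\langle e,\cdot\rangle\le F_0+T$. So $\xi_0$ and $\xi_0+e$ both belong to $P(x)$.
Comparing support functions gives $P(x)-P(x)\supseteq\frac T2Z^\circ$, where
$Z^\circ$ is the polar body.

By John's theorem, $P(x)$ contains a translate of $\frac1{2d}(P(x)-P(x))$. It
therefore contains a translate of $2B(x)$, where $B(x)=\frac{T}{8d}Z^\circ$. Define
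\[
\Gamma=\{(x,\xi):\ x\in\Omega,\ \xi+B(x)\subseteq P(x)\}.
\]
The section of $\Gamma$ at $x$ contains a translate of $B(x)$. John's theorem also
gives $|Z^\circ|\ge c/|Z|$, so this section has volume at least $cT^d/|Z|$. With
$\Gamma^\xi=\{x:(x,\xi)\in\Gamma\}$, Fubini's theorem yields
\begin{equation}\label{fubini}
\int_\Omega\frac{T^d}{|Z|^2}\,dx\le C\int_{C\BB}\int_{\Gamma^\xi}\frac{dx}{|Z(x)|}\,d\xi .
\end{equation}

\emph{Step 2: each slope is used by essentially one $Z$.} Let $x,x'\in\Gamma^\xi$,
and mark the quantities at $x'$ by a prime. Let $F$ be $H-\langle\xi,\cdot\rangle$
minus its minimum. Since $\xi\in P(x)$, we have $F(x)\le T$, and so $F\le3T$ on
$x+Z$. For $e\in B(x')$ we have $\xi+e\in P(x')$, which gives
$\langle e,z-x'\rangle\le F(z)+T'$ for all $z$. By polarity,
\begin{equation}\label{incl}
x+Z\subseteq x'+8d(1+3T/T')Z',\qquad\text{and hence}\qquad
Z\subseteq8d(1+3T/T')Z' .
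\end{equation}
If $T\le T'$, then $Z\subseteq32dZ'$. Thus $v(Z)\ge cv(Z')$, and \eqref{balance}
gives $T\ge cT'$. So $T\asymp T'$ for any two points of $\Gamma^\xi$. Now fix $x'$
and use \eqref{incl} in both directions. We obtain
$\Gamma^\xi\subseteq x'+CZ'$, and $|Z(x)|\ge c|Z'|$ on $\Gamma^\xi$. The inner
integral in \eqref{fubini} is therefore bounded, which proves the first claim.

\emph{Step 3: the exponents.} Put $\Lambda=T^d/|Z|^2$ and $\ell=\ell(Z)$. The body
$Z$ lies in $\sqrt T\,\BB$ and in a slab of half-width $\ell$. So
$|Z|\le C\ell T^{(d-1)/2}$, that is, $\ell^{-2}\le C\Lambda/T$. Also $\ell\ge T/5$.
For $0\le\alpha\le a$, \eqref{balance} now gives
\[
T^2\le C\eps^2\Lambda^{1/2}T^{-d/2}(\Lambda/T)^\alpha T^{-2(a-\alpha)} .
\]
With $p(\alpha)=(4a+d+5)/(2\alpha+1)-1$ this reads
\[
T^{p(\alpha)}\le C\eps^{4(p(\alpha)+1)/(4a+d+5)}\Lambda .
\]
As $\alpha$ runs through $[0,a]$, $p(\alpha)$ runs through $[p_1,p_2]$. Since
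$\int\Lambda\le C$, the second claim follows for $p_1\le p\le p_2$.

For $p<p_1$, H\"older's inequality gives
$\int T^p\le(\int T^{p_1})^{p/p_1}\le C\eps^{4p/(2a+d+4)}$. For $p>p_2$, note that
\eqref{Z} and \eqref{balance} imply $T\le C\eps^{2/(2a+d+2)}$. Together with
$\int T^{p_2}\le C\eps^4$ this gives $\int T^p\le C\eps^{2(p+d)/(2a+d+2)}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-md}]
The loss is bounded, so we may assume $3\eps\le\eps_0$. Replace $h$ and $b$ by
members of the countable sets within $L^p$ distance $\min(\eps,1/n)$. By the
Cauchy--Schwarz inequality the moment condition then holds with $3\eps$. It is thus
enough to treat a pair $(h,b)$ from these sets and $\eps\le\eps_0$.

Let $\zeta_j=f_j-h-b$ and $\zeta'_j=f_j-\hat h-\hat b$. Then
$\hat h-h=\zeta_j-\zeta_j'+(b-\hat b)$, and Proposition \ref{prop-stab} gives
\[
\norm{\hat h-h}_{L^p}\le C\big(Q(h,b)+Q(\hat h,\hat b)\big)
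\le C\big(2D_h(\zeta)+2\norm{b}_{L^p}+1/n\big).
\]

It remains to bound $\E D_h(\zeta)^p$. A change of variables in the Fourier integral
shows that $\norm{\chi_E}_a^2\le Cv(E)$ when $\ell(E)\le1$. Let $T(x)<t\le\rho(x)$
and $E\in\cE_t^h(x)$. By \eqref{Z}, $E\supseteq(2R)^{-1}Z(x)$, so \eqref{balance}
gives $\E\zeta_j(x,E)^2\le CT(x)^2$. Apply Chebyshev's inequality and (E2), and sum
over the dyadic levels from $t$ upwards. This yields
\[
\PP(\tau_h(\zeta_j;x)\ge t)\le CT(x)^2/t^2\qquad\text{for all dyadic }t>T(x).
\]
By independence, the median is at least $t$ with probability at most
$C(T(x)/t)^{2q}$. As $2q>p$, its $p$-th moment is at most $CT(x)^p$. Integrate over
$x$ and apply Lemma \ref{lem-pack}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-npir}]
The pilots are independent with mean $(\chi_E*h)(x)$. Their variance is at most
$Cn^{-1}\norm{g_{x,E}}_W^2\le Cn^{-1}\norm{\chi_E}_a^2$. Apply Proposition
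\ref{prop-md} with $b=0$ and $\eps^2=C/n$. The matching lower bound is Theorem
\ref{thm-lb}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-npiv}]
\emph{Step 1: approximation.} Let $P_m$ be the orthogonal projection of
$L^2(\Omega)$ onto $V_m$. We use the standard bound
$\norm{\psi-P_m\psi}\le Cm^{-a}\norm{\psi}_{H^a(\Omega)}$ and the following three:
\begin{align}
\norm{f-P_mf}_{-a}&\le Cm^{-a}\norm{f-P_mf},&&f\in L^2(\Omega),\label{a1}\\
\norm{v}&\le Cm^a|v|_{-a},&&v\in V_m,\label{a2}\\
\norm{g-P_mg}&\le Cm^{-3/2},&&g\in\cH.\label{a3}
\end{align}
Inequality \eqref{a1} is dual to the standard bound. For \eqref{a2}, multiply $v$ on
each cube by a rescaled nonnegative bump supported inside the cube. By scaling and
equivalence of norms on polynomials, the product $\psi$ satisfies
$\int v\psi\ge c\norm{v}^2$ and $\norm{\psi}_s\le Cm^s\norm{v}$ for $s=0$ and $s=k$.
Interpolation gives the same for $s=a$.

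For \eqref{a3} we may assume that $g$ is smooth, by mollifying its convex Lipschitz
extension. Let $B$ be a cube of the partition. The Poincar\'e inequalities in $L^2$
and $L^1$, together with $|\nabla g|\le1$ and $\nabla^2g\succeq0$, give
\[
\int_B(g-P_mg)^2\le Cm^{-2}\int_B|\nabla g-\avg_B\nabla g|
\le Cm^{-3}\int_B\operatorname{tr}\nabla^2g .
\]
Sum over $B$. The divergence theorem bounds $\int_\Omega\operatorname{tr}\nabla^2g$
by $2d$.

\emph{Step 2: the first stage.} Let $Af=\E[\Phi(W)f(X)]$, and let $\Pi$ be the
projection onto $V_{m'}$ in $L^2_W$. The bounds on the density of $W$ give
$|Af|\asymp\norm{\Pi Kf}_W$. For $v\in V_m$, Assumptions \ref{first} and
\ref{revlink} and \eqref{a2} yield
\[
\norm{Kv-\Pi Kv}_W\le C(m')^{-a}\norm{v}\le C(\log n)^{-a}\norm{Kv}_W .
\]
Hence, for large $n$,
\begin{equation}\label{A}
|Av|\ge c|v|_{-a}\ge cm^{-a}\norm{v}\quad(v\in V_m),\qquad
|Af|\le C\norm{f}_{-a}\quad(f\in L^2(\Omega)).
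\end{equation}

We now use the matrix Bernstein inequality (Tropp (2012, Theorem 1.6)). Let $\Xi_l$
be independent centered $d_1\times d_2$ matrices of norm at most $L$, and let
$\sigma^2$ bound the norms of $\sum\E\Xi_l\Xi_l^*$ and $\sum\E\Xi_l^*\Xi_l$. Then
\[
\PP\Big(\Big\lVert\sum_l\Xi_l\Big\rVert_{op}\ge s\Big)
\le(d_1+d_2)\exp\Big(-\frac{s^2/2}{\sigma^2+Ls/3}\Big).
\]
We have $\sup|\Phi|^2\le C(m')^d$, and the same bound for an orthonormal basis of
$V_m$. For the summands of $\hat A-A$ we may thus take $L=C(m')^d$ and
$\sigma^2=Cn(m')^d$. Put $\kappa=n^{-\eta/4}$. With probability at least $1-1/n$,
for all $m$ with $m^d\le n^{1-\eta}$,
\begin{equation}\label{event}
|(\hat A-A)v|\le\kappa\,(m^d/n^{1-\eta})^{1/2}\norm{v},\qquad v\in V_m,
\end{equation}
because the exponent in the inequality is at most $-cn^{\eta/2}/(\log n)^d$. The
complementary event contributes at most $4/n$ to the risk. We condition on a first
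part of the sample that satisfies \eqref{event}.

By \eqref{A} and \eqref{event}, condition \eqref{select} holds for all
$m\le cn^{(1-\eta)/(2a+d)}$. So the selected $m$ is at least of this order. For the
selected $m$, \eqref{select} and \eqref{event} give
$|(\hat A-A)v|\le\kappa|\hat Av|$, and hence $|\hat Av|\ge|Av|/2$. Now $\hat AG$ is
an orthogonal projection and $G\hat A$ is the identity on $V_m$. Therefore
\begin{equation}\label{G}
|Gy|_{-a}\le C|y|,\qquad\norm{Gy}\le Cm^a|y|,\qquad
\norm{GAv-v}\le\kappa\norm{v}\quad(v\in V_m).
\end{equation}

\emph{Step 3: one round.} Condition also on the parts used before, and let
$\Delta=h-h^{(i)}$. The pilots \eqref{pilot} are independent with mean $h+b$, where
\[
b=GA\Delta-\Delta=(GAP_m\Delta-P_m\Delta)+GA(\Delta-P_m\Delta)-(\Delta-P_m\Delta).
\]
By \eqref{G}, \eqref{A} and \eqref{a1},
\begin{equation}\label{bias}
\norm{b}\le\kappa\norm{\Delta}+C\norm{\Delta-P_m\Delta},
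\end{equation}
and the last term is at most $Cm^{-3/2}$ by \eqref{a3}.

For $\psi\in C_c^\infty((0,1)^d)$, the first bound in \eqref{G} gives
$|G^*\psi|\le C\norm{\psi}_a$. Since $|h^{(i)}|\le1$, the variance of $\int f_j\psi$
is at most
\[
Cn^{-1}\E\big[\langle G^*\psi,\Phi(W)\rangle^2(Y-h^{(i)}(X))^2\big]
\le Cn^{-1}|G^*\psi|^2\le Cn^{-1}\norm{\psi}_a^2 .
\]
Proposition \ref{prop-md} now gives
\[
\E\norm{h^{(i+1)}-h}^2\le C(n^{-\gamma}+m^{-3})+C\kappa^2\,\E\norm{h^{(i)}-h}^2 .
\]
Iterating $I$ times and using $\kappa^{2I}\le1/n$ proves the risk bound.

It remains to compare exponents. We have $3(1-\eta)/(2a+d)\ge6/(4a+d+5)$ if and only
if $\eta\le(5-d)/(4a+d+5)$. Also $3/(2a+d)>4/(2a+d+4)$ if and only if $2a+d<12$.
With Theorem \ref{thm-lb} this proves (1). Letting $\eta\downarrow0$ proves (2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-sep}]
We hide the instruments for the plates along a crease among many candidates. For
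this we use mixtures over random signs, as in Robins et al.\ (2009).

Let $t=n^{-4/(8a+3d+5)}$ and take the family \eqref{family} with $j=1$, so that
$N\asymp t^{-(d-1)/2}$ and $V=t^{(d+1)/2}$. With $u_\nu=\omega_\nu/\norm{\omega_\nu}$
it reads
\[
h_\theta=h_*+\beta\sum_\nu\theta_\nu u_\nu,\qquad\beta^2\asymp t^{(d+5)/2}.
\]
On each box $h_*$ is a quadratic polynomial. As $k_0\ge3$, we have
$\int h_*u_\nu=0$ and $\int u_\nu=0$. Let $P$ be the orthogonal projection onto the
span of the $u_\nu$.

\emph{Step 1: the operators.} Let $k_a$ be the periodized Bessel kernel, that is,
the periodic probability density with Fourier coefficients
$(1+4\pi^2|l|^2)^{-a/2}$. The joint density $f_0(x,w)=\frac12+\frac12k_a(2w-x)$ has
uniform marginals. Its operator $K_0$ satisfies
$\norm{K_0f}\asymp\norm{f}_{-a,per}$ and $\norm{K_0f}_{H^a(\Omega)}\le C\norm{f}$.
Every function in its range has period $1/2$ in each coordinate.

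Choose $J\asymp t^{-d}$ disjoint cubes $w_i+t(-1,1)^d$ in the half of $\Omega$ where
the first coordinate is below $1/2$. With the first unit vector $e_1$, put
\[
\phi_i(w)=\omega\big((w-w_i)/t\big)-\omega\big((w-w_i-e_1/2)/t\big).
\]
These functions have disjoint supports, integrate to zero, satisfy
$\norm{\phi_i}^2\asymp t^d$, and are orthogonal to the range of $K_0$. For an
$N\times J$ matrix $\sigma$ of signs define
\[
g_\nu=t^a\sum_i\sigma_{\nu i}\phi_i,\qquad
f_\sigma(x,w)=f_0(x,w)+\sum_\nu u_\nu(x)\,(g_\nu-K_0u_\nu)(w).
\]

We check that $f_\sigma$ is a density. The Fourier coefficients of $u_\nu$ are
bounded by $CV^{1/2}\prod_i|\hat\varphi(s_il_i)|$ and vanish for $l_1=0$. Both
$|\hat\varphi(s)|$ and $|s|^{-a}|\hat\varphi(s)|$ are at most $C(1+|s|)^{-2}$.
Summing over $l$ gives $\sup|K_0u_\nu|\le Ct^aV^{-1/2}$. The $u_\nu$ have disjoint
supports and $\sup|u_\nu|\le CV^{-1/2}$. Hence
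\[
\sup|f_\sigma-f_0|\le Ct^a/V=Ct^{a-(d+1)/2}\to0 .
\]
For large $n$, then, $f_\sigma\ge3/8$ is a joint density with uniform marginals. Its
operator is
\[
K_\sigma f=K_0(f-Pf)+\sum_\nu\Big(\int fu_\nu\Big)g_\nu .
\]

\emph{Step 2: the assumptions.} Let the signs $\sigma_{\nu i}$ be independent and
uniform. Call $\sigma$ good if all eigenvalues of $J^{-1}\sigma\sigma^*$ lie in
$[1/2,3/2]$. The squared Frobenius distance of this matrix from the identity has
mean at most $N^2/J\le Ct$. So $\sigma$ is good with probability at least $1-Ct$.
For good $\sigma$ we have $\norm{\sum_\nu y_\nu g_\nu}\asymp t^a|y|$ for all
$y\in\R^N$. By orthogonality,
\begin{equation}\label{Ksigma}
\norm{K_\sigma f}\asymp\norm{f-Pf}_{-a,per}+t^a\norm{Pf}.
\end{equation}

Every $u$ in the span of the $u_\nu$ satisfies
$\norm{u}_{k_0,per}\le Ct^{-k_0}\norm{u}$. It can also be written as
$t^{k_0}\partial_1^{k_0}\tilde u$ with $\norm{\tilde u}\le C\norm{u}$. By
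interpolation,
\[
\norm{u}_{a,per}\le Ct^{-a}\norm{u},\qquad\norm{u}_{-a,per}\le Ct^a\norm{u}.
\]
By duality the first bound gives $t^a\norm{Pf}\le C\norm{f}_{-a,per}$. Together with
the second bound, this shows that \eqref{Ksigma} is of order $\norm{f}_{-a,per}$.
Both link conditions follow from \eqref{per}. The same interpolation gives
\[
\Big\lVert\sum_\nu y_\nu g_\nu\Big\rVert_{H^a(\Omega)}
\le Ct^{-a}\Big\lVert\sum_\nu y_\nu g_\nu\Big\rVert\le C|y|,
\]
which yields Assumption \ref{first}. All these constants depend only on $a$ and $d$,
and they determine $M_0$.

\emph{Step 3: the data.} Let $Y\in\{-1,1\}$. With respect to Lebesgue measure times
the uniform law on $\{-1,1\}$, let $(X,W,Y)$ have density
\[
\pi_{\sigma,\theta}(x,w,y)=f_\sigma(x,w)+y\,K_\sigma h_\theta(w)
=\pi_*(x,w,y)+\sum_\nu g_\nu(w)\big(u_\nu(x)+\beta\theta_\nu y\big).
\]
Here $\pi_*$ depends on neither $\sigma$ nor $\theta$. Since $|h_\theta|\le1/8$, we
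have $\pi_{\sigma,\theta}\ge1/4$. Moreover $\E[Y\,|\,W]=K_\sigma h_\theta(W)$, so
\eqref{npiv} holds.

\emph{Step 4: testing one sign.} Give $(\sigma,\theta)$ the uniform prior. Fix $\nu$,
and condition on all other coordinates of $\theta$ and all other rows of $\sigma$.
Let $\PP^\pm$ be the law of the sample $O_1,\dots,O_n$ when $\theta_\nu=\pm1$,
averaged over row $\nu$. Let $\bar\pi\ge1/4$ be the average of $\pi_{\sigma,\theta}$
over that row. It does not depend on $\theta_\nu$, and we write $\bar\E$ for its
expectation. Put
\[
z_i^\pm=t^a\phi_i(w)\big(u_\nu(x)\pm\beta y\big)/\bar\pi,\qquad\delta=t^{2a+d}.
\]
Then $\pi_{\sigma,\theta}=\bar\pi(1+\sum_i\sigma_{\nu i}z_i^\pm)$, and the $z_i^\pm$
have disjoint supports for different $i$. For large $n$,
\[
|z_i^\pm|\le\tfrac12,\qquad\bar\E z_i^\pm=0,\qquad\bar\E(z_i^\pm)^2\le C\delta,
\qquad\bar\E(z_i^+-z_i^-)^2\le C\beta^2\delta .
\]
Note also that $n\delta=t^{(d-5)/4}\le1$.

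The likelihood factorizes over $i$. Under $\PP^\pm$ the density of $O_{l+1}$ given
the first $l$ observations is therefore $\bar\pi(1+\sum_i\mu_i^\pm z_i^\pm)$, where
\[
\mu_i^\pm=\tanh\Big(\sum_{r\le l}\alpha_i^\pm(O_r)\Big),\qquad
\alpha_i^\pm=\artanh z_i^\pm .
\]
Here $\mu_i^\pm$ is the posterior mean of $\sigma_{\nu i}$. The Kullback--Leibler
divergence between these two conditional densities is at most their $\chi^2$
divergence. Treating the $\mu_i^\pm$ as constants, the latter is at most
\begin{equation}\label{chi}
2\sum_i\bar\E(\mu_i^+z_i^+-\mu_i^-z_i^-)^2
\le C\delta\sum_i\big((\mu_i^+-\mu_i^-)^2+\beta^2(\mu_i^+)^2\big).
\end{equation}

Given $\sigma$ and $\theta_\nu=1$, the observations are independent, with density
$\bar\pi(1+\sigma_{\nu i}z_i^+)$ where $\phi_i(w)\neq0$. We have
\[
\alpha_i^+=z_i^++O((z_i^+)^2),\qquad
\alpha_i^+-\alpha_i^-=(z_i^+-z_i^-)\big(1+O(|z_i^+|+|z_i^-|)\big).
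\]
So $\alpha_i^+$ has mean $O(\delta)$ and second moment $O(\delta)$. By the
Cauchy--Schwarz inequality, $\alpha_i^+-\alpha_i^-$ has mean $O(\beta\delta)$ and
second moment $O(\beta^2\delta)$. Since $\tanh$ is 1-Lipschitz and $n\delta\le1$, we
obtain under $\PP^+$
\[
\E(\mu_i^+)^2\le Cn\delta,\qquad\E(\mu_i^+-\mu_i^-)^2\le C\beta^2n\delta .
\]
Insert this in \eqref{chi} and apply the chain rule:
\[
\KL(\PP^+,\PP^-)\le Cn^2J\beta^2\delta^2\asymp n^2t^{(8a+3d+5)/2}=1 .
\]

\emph{Step 5: conclusion.} Given an estimator $\hat h_n$, let $\hat\theta_\nu$ be the
sign of $\int\hat h_nu_\nu$. Then
\[
\norm{\hat h_n-h_\theta}^2\ge\beta^2\sum_\nu\mathbf 1\{\hat\theta_\nu\ne\theta_\nu\}.
\]
By Step 4 each sign is wrong with probability at least $c$. The probability that it
is wrong and that $\sigma$ is good is at least $c-Ct$. The maximal risk over models
with good $\sigma$ is thus at least $cN\beta^2\asymp t^3=n^{-12/(8a+3d+5)}$.

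Finally, $12/(8a+3d+5)<6/(4a+d+5)$ is equivalent to $d>5$, and
$12/(8a+3d+5)<4/(2a+d+4)$ is equivalent to $a>7/2$. Both hold by assumption.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem-sob}]
Let $m\asymp n^{1/(2r+2a+d)}$. For the lower bound, repeat the proof of Theorem
\ref{thm-lb} with $h_*=0$ and bumps of height $cm^{-r}$ on $m^d$ cubes of side $1/m$.
The divergence between neighbors is at most $Cnm^{-2r-2a-d}\le C$, so the risk is at
least $cm^{-2r}$.

For the upper bound in the NPIV model take $k\ge\max(a,r)$ and this fixed $m$. For
small $\eta$ it satisfies \eqref{select} on the event \eqref{event}, and we put
$\hat h_n=0$ if \eqref{select} fails. Let $h^{(i+1)}$ be the $L^2$ projection of the
pilot $f_1$ onto the class, which is closed and convex. Since $G$ has rank at most
$Cm^d$ and norm at most $Cm^a$, the pilot has integrated variance at most
$Cm^{2a+d}/n$. By \eqref{bias} its bias is at most
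$\kappa\norm{h^{(i)}-h}+Cm^{-r}$. After $I$ rounds the risk is at most $Cm^{-2r}$.
In the NPIR model apply the same estimator after simulating each $X_i$ from its
known conditional law given $W_i$.
\end{proof}

\end{document}
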